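# A Rank-Truncated Singular Value Thresholding Algorithm with Amortized Polylogarithmic Lanczos Cost per Singular Triplet

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Singular Value Thresholding algorithm (SVT) for matrix completion requires a partial SVD of a sparse matrix at every iteration. Existing guarantees of exact convergence ask for ever more accurate SVDs, and the Lanczos process may have to generate the whole space to deliver them. We show that these long Lanczos runs can be avoided. Given an upper bound $r$ on the rank of the solution, we design a randomized, rank-truncated variant of SVT that, with high probability, converges to the exact solution. The sum of its squared errors obeys the classical bound for exact SVT up to a constant. Its first $K$ iterations use $K r\,\mathrm{polylog}(n,K)$ sparse matrix-vector products, where $n$ is the matrix dimension, and the factor $r$ is necessary. The result holds in exact arithmetic for every sampling pattern, data matrix and threshold, with no assumption on singular value gaps or multiplicities. The price is dense work on a stored subspace. Up to logarithms, its dimension is bounded by one plus the squared ratio between the Frobenius norm of the dual solution and the threshold.

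## 1 Introduction

Let $A\in\mathbb R^{n_1\times n_2}$ be known on an index set $\Omega$, and let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. The SVT algorithm of Cai, Candès and Shen [6] completes $A$ by solving

$$
\min_X\ f_\tau(X):=\tau\|X\|_*+\tfrac12\|X\|_F^2\quad\text{s.t.}\quad \mathcal P_\Omega(X)=\mathcal P_\Omega(A),\tag{1}
$$

where $\tau>0$. Each iteration thresholds the singular values of a matrix supported on $\Omega$. If the solution has rank $r$, one hopes that about $r$ products with this matrix will be enough.

The available theory does not justify this hope. Bellavia, Bertini, Palitta and Porcelli [4] prove that SVT converges when the thresholding errors are summable in the nuclear norm. They derive two rigorous stopping criteria for Lanczos bidiagonalization, but in their experiments both generate almost the whole space. The criterion that saves work is heuristic. Their subsequent analysis of randomized SVDs and subspace recycling [5] gives convergence in expectation to a neighborhood of the solution.

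There are two obstacles. First, the exact iterates can have full rank when the solution has rank one (Example 4.1). Second, without a spectral gap, the Krylov bounds for a single partial SVD grow polynomially with the inverse accuracy [2, 13], and the errors must tend to zero.

The first obstacle has been studied for other methods. Allen-Zhu, Hazan, Hu and Li [1] observed that a rank-restricted proximal step only needs to compete with the low-rank solution; see also [8]. Their SVD cost is polylogarithmic in the accuracy for strongly convex losses, with a factor depending on the smallest nonzero singular value of the solution. Other guarantees for low-rank SVDs are local and use a spectral gap [7], or assume a restricted isometry property [12].

We overcome both obstacles for arbitrary instances of (1), assuming that an upper bound on the rank of the solution is known. The idea is to apply Lanczos to the difference between the current dual iterate and a stored approximation of it. A rough estimate of the leading singular value of this difference is sufficient, and this takes logarithmically many steps. We prove that the dual iterates move so little that few such runs keep the approximation accurate.

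Compressing a difference is the error feedback mechanism of [14]. Its usual analysis rests on contraction in the Frobenius norm. A rank-$b$ correction may remove only a fraction $b/n$ of the squared norm, so that analysis loses a power of $n$. We work in the spectral norm and lose only logarithms. The Frobenius norm serves as a potential that pays for the corrections, as it does for a fixed matrix in [9].

We write $\langle X,Y\rangle=\operatorname{trace}(Y^TX)$, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The symbol $[X]_s$ denotes an SVD of $X$ truncated to its $s$ largest singular values, with ties broken arbitrarily. We assume $n_1,n_2\ge8$ and set

$$n=\max\{n_1,n_2\},\qquad L=1+\lceil\log_2n\rceil .$$

A *sparse product* is the multiplication of a vector by a matrix supported on $\Omega$ or by its transpose. We also count as one sparse product each evaluation of $\mathcal P_\Omega(xy^T)$ and each sum of two matrices supported on $\Omega$. Arithmetic is exact throughout.

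### Contributions

- We prove that rank-truncated SVT converges under backward errors that are square summable in the spectral norm, provided the truncation rank $s$ is at least $r$ and the step size is below $2-\sqrt{r/s}$ (Theorem 3.1).
- We bound the movement of the dual iterates (Theorem 3.2) and show that short Lanczos runs can track any sequence obeying such a bound (Theorem 3.3).
- We combine these results into a randomized algorithm (Theorem 3.4). With $s=r$ and step size $1/2$, it retains the summed error bound of exact SVT up to a constant, with high probability, using $r\,\mathrm{polylog}(n,K)$ sparse products per iteration on average.

Section 2 collects background material. Section 3 contains the analysis and the algorithm. Section 4 gives two examples, and section 5 discusses the scope of the results. Two technical lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 The SVT iteration

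For $Y=\sum_i\sigma_ix_iy_i^T$ in SVD form, let $\mathcal S_\tau(Y)=\sum_i(\sigma_i-\tau)_+x_iy_i^T$. This matrix maximizes the $1$-strongly concave function $X\mapsto\langle Y,X\rangle-f_\tau(X)$ [6, Theorem 2.1]. Starting from $Y^0=0$, exact SVT computes

$$
X^k=\mathcal S_\tau(Y^{k-1}),\qquad Y^k=Y^{k-1}+\delta\,\mathcal P_\Omega(A-X^k).
$$

Let $X^*$ solve (1). Since $f_\tau$ is finite and convex and the constraints are linear, there is a multiplier $Y^*=\mathcal P_\Omega(Y^*)\in\partial f_\tau(X^*)$. We take the one of least Frobenius norm and put $R=\|Y^*\|_F$. For $0<\delta<2$, the proof of [6, Theorem 4.2] gives

$$
\sum_{k\ge1}\|X^k-X^*\|_F^2\le\frac{R^2}{\delta(2-\delta)}.\tag{2}
$$

This is the estimate we wish to preserve.

### 2.2 Deflation by short Lanczos runs

Given a matrix $F$ and a uniformly random unit vector $p_1$, $\ell$ steps of Lanczos bidiagonalization generate the Krylov space $\mathcal K_\ell(FF^T,p_1)$. Let $u$ be a unit vector in this space that maximizes $\|F^Tu\|$. Kuczyński and Woźniakowski [10, Theorem 4.2] proved that

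$$
\mathbb P\big(\|F^Tu\|^2<(1-\epsilon)\|F\|_2^2\big)\le1.648\sqrt n\,e^{-\sqrt\epsilon(2\ell-1)},\qquad 0<\epsilon<1.\tag{3}
$$

Their statement concerns positive definite matrices. Applying it to $FF^T+tI$ and letting $t\downarrow0$ gives (3).

By a *run* on $F$ we mean this computation, with a fresh $p_1$, followed by

$$v=F^Tu/\|F^Tu\|,\qquad w=Fv.$$

If $F^Tu=0$, we set $v=0$ and $w=0$. A run uses $O(\ell)$ products, and $\|w\|\ge\|F^Tu\|$. We call it *accurate* if $\|w\|^2\ge\frac12\|F\|_2^2$.

Fix $\zeta\in(0,1)$, and let the $i$th run of the entire computation use

$$\ell=\lceil\ln(4\sqrt n\,i^2/\zeta)\rceil$$

steps. By (3) with $\epsilon=1/2$, its conditional probability of being inaccurate is at most $\zeta/(2i^2)$. Hence all runs are accurate with probability at least $1-\zeta$.

We use successive runs for deflation, in the spirit of [2].

> **Algorithm 1: $\mathrm{Deflate}(F,m,\vartheta)$**
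>
> Set $F_0=F$. For $j=1,\dots,m$:
>
> 1. Perform a run on $F_{j-1}$ to obtain $(w_j,v_j)$.
> 2. Set $F_j=F_{j-1}-w_jv_j^T$.
> 3. If $\|w_j\|\le\vartheta$, leave the loop and report *success*.
>
> Return $N=\sum_jw_jv_j^T$, stored as a list of pairs.

The following quantity depends only on the singular values above $\tau/4$:

$$
\varrho(F):=\sum_i\big(16\,\sigma_i(F)^2/\tau^2-1\big)_+\le16\|F\|_F^2/\tau^2 .
$$

**Lemma 2.1.** *Let $N$ be the output of Algorithm 1 and let $\omega=\sum_j\|w_j\|^2$. If all runs are accurate, then*

$$
\|F-N\|_F^2=\|F\|_F^2-\omega,\qquad \|N\|_*\le\sqrt{m\omega},\qquad \|F-N\|_2^2\le2\Big(\vartheta^2+\frac\omega m\Big),\tag{4}
$$

*and $\|F-N\|_2^2\le2\vartheta^2$ in case of success. Moreover, at most $\min\{n,\varrho(F)\}$ runs have $\|w_j\|^2>\tau^2/8$.*

*Proof.* We have $F_j=F_{j-1}(I-v_jv_j^T)$. This gives the first identity and shows that $\|F_j\|_2$ is nonincreasing. The second bound follows from the Cauchy–Schwarz inequality. Accuracy gives $\|F-N\|_2^2\le2\min_j\|w_j\|^2$. This minimum is at most $\vartheta^2$ in case of success, and at most $\omega/m$ otherwise.

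If $w_j\ne0$, then $v_j$ lies in the row space of $F_{j-1}$, so the rank drops by one. Next, $\varrho(F)$ is the maximum of $\langle16F^TF/\tau^2-I,\Pi\rangle$ over orthogonal projectors $\Pi$. For $F_j$ it is attained at a projector $\Pi$ with $\Pi v_j=0$. Testing $F_{j-1}$ with $\Pi$ and with $\Pi+v_jv_j^T$ gives

$$\varrho(F_{j-1})\ge\varrho(F_j)+\big(16\|w_j\|^2/\tau^2-1\big)_+ ,$$

which proves the last claim. ∎

## 3 The rank-truncated inexact SVT method

From now on, the integers $r,s\ge1$ and the step size $\delta>0$ satisfy

$$
\operatorname{rank}(X^*)\le r\le s\le n,\qquad \gamma:=2-\sqrt{r/s}-\delta>0.\tag{5}
$$

### 3.1 Convergence analysis

We first allow arbitrary backward errors $\Xi^k$. With $Y^0=0$, consider

$$
X^k=\big[\mathcal S_\tau(Y^{k-1}+\Xi^k)\big]_s,\qquad Y^k=Y^{k-1}+\delta\,\mathcal P_\Omega(A-X^k),\tag{6}
$$

and define

$$
\theta_k=\|\Xi^k\|_2,\qquad d_k=\|X^k-X^*\|_F,\qquad B_K=R^2+\frac{8\delta s}{\gamma}\sum_{k=1}^K\theta_k^2 .
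$$

**Theorem 3.1.** *Under (5), the sequences (6) satisfy, for every $K$,*

$$
\|Y^K-Y^*\|_F^2+\frac{\gamma\delta}4\sum_{k=1}^Kd_k^2\le B_K .
$$

*In particular, $X^k\to X^*$ if $\sum_k\theta_k^2<\infty$.*

*Proof.* Let $g_k(X)=\langle Y^{k-1}+\Xi^k,X\rangle-f_\tau(X)$. Lemma A.1 and the strong convexity of $f_\tau$ give, respectively,

$$
\begin{aligned}
\phi_k&:=g_k(X^k)-g_k(X^*)\ge\tfrac12\big(1-\sqrt{r/s}\big)d_k^2,\\
\psi_k&:=f_\tau(X^k)-f_\tau(X^*)-\langle Y^*,X^k-X^*\rangle\ge\tfrac12d_k^2 .
\end{aligned}
$$

Their sum is $\Gamma_k:=\langle Y^{k-1}+\Xi^k-Y^*,X^k-X^*\rangle$. Since $2\Gamma_k\ge(2-\sqrt{r/s})d_k^2$, we have

$$
0\le\phi_k\le\Gamma_k,\qquad d_k^2\le2\Gamma_k,\qquad 2\Gamma_k-\delta d_k^2\ge\gamma\Gamma_k.\tag{7}
$$

The matrix $X^k-X^*$ has rank at most $2s$, so

$$\|X^k-X^*\|_*\le\sqrt{2s}\,d_k.\tag{8}$$

Now $Y^{k-1}-Y^*$ is supported on $\Omega$, and $\mathcal P_\Omega(A)=\mathcal P_\Omega(X^*)$. Therefore

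$$
\begin{aligned}
\|Y^k-Y^*\|_F^2-\|Y^{k-1}-Y^*\|_F^2
&\le-2\delta\Gamma_k+2\delta\sqrt{2s}\,\theta_kd_k+\delta^2d_k^2\\
&\le-\gamma\delta\Gamma_k+4\delta\theta_k\sqrt{s\Gamma_k}\\
&\le-\frac{\gamma\delta}2\Gamma_k+\frac{8\delta s}\gamma\theta_k^2 .
\end{aligned}
$$

Summing over $k$ yields

$$
\|Y^K-Y^*\|_F^2+\frac{\gamma\delta}2\sum_{k=1}^K\Gamma_k\le B_K,\tag{9}
$$

and (7) completes the proof. ∎

We next bound the displacement of the dual iterates over an interval. Applying the Cauchy–Schwarz inequality to the individual steps would lose a factor equal to the length of the interval. The next theorem replaces that factor by its logarithm. Its proof uses an earlier iterate as the comparison point, a device familiar from [15].

**Theorem 3.2.** *Under (5) and (6), there are numbers $\mu_k\ge0$ such that $\sum_{k=1}^K\mu_k\le17B_K/\gamma$ for every $K$, and*

$$
\|Y^j-Y^i\|_F^2\le4L\sum_{k=i+1}^j\mu_k\qquad\text{whenever }0<j-i<2n.\tag{10}
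$$

*Proof.* Set $\mu_k=\delta(8\Gamma_k+2s\theta_k^2)$. By (9) and $\gamma\le2$,

$$\sum_{k\le K}\mu_k\le(16/\gamma+\gamma/4)B_K\le17B_K/\gamma.$$

Let $k>i$. By Lemma A.1, $X^{i+1}$ maximizes $g_{i+1}$ among matrices of rank at most $s$. Hence

$$
\big[g_{i+1}(X^k)-g_{i+1}(X^*)\big]-\big[g_k(X^k)-g_k(X^*)\big]\le\phi_{i+1}-\phi_k\le\Gamma_{i+1}.
$$

The left-hand side equals $\langle Y^i+\Xi^{i+1}-Y^{k-1}-\Xi^k,X^k-X^*\rangle$. Using (8) and $\sqrt{2s}\,\theta d\le s\theta^2+d^2/2$, we get

$$
\langle Y^i-Y^{k-1},X^k-X^*\rangle\le\Gamma_{i+1}+s\theta_{i+1}^2+s\theta_k^2+d_k^2 .
$$

Since $(2\delta+\delta^2)d_k^2\le8\delta\Gamma_k$, it follows that

$$\|Y^k-Y^i\|_F^2-\|Y^{k-1}-Y^i\|_F^2\le\mu_{i+1}+\mu_k.$$

Thus, for all $i<j$,

$$
\|Y^j-Y^i\|_F^2\le(j-i)\mu_{i+1}+\sum_{k=i+1}^j\mu_k.\tag{11}
$$

To control the first term, we pass through indices at which $\mu_k$ is small. Split $\{i+1,\dots,j\}$ into the nonempty blocks

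$$I_t=\{k\le j:\ 2^t\le k-i<2^{t+1}\},\qquad t=0,\dots,T.$$

Since $j-i<2n\le2^L$, we have $T+1\le L$. Let $k_t$ minimize $\mu_k$ on $I_t$, and put $i_t=k_t-1$ and $i_{T+1}=j$. Then $i_0=i$ and $0<i_{t+1}-i_t\le3|I_t|$. By (11),

$$
\|Y^{i_{t+1}}-Y^{i_t}\|_F^2\le3\sum_{k\in I_t}\mu_k+\sum_{k=i_t+1}^{i_{t+1}}\mu_k .
$$

The right-hand sides add up to $4\sum_{k=i+1}^j\mu_k$. The triangle and Cauchy–Schwarz inequalities now give (10). ∎

### 3.2 Tracking the dual iterates

The next result turns a Frobenius norm bound on the movement of a sequence into a spectral norm bound on the error of tracking it. The gain is a factor $b$, the number of runs allowed per step.

**Theorem 3.3.** *Suppose that $Z^0,\dots,Z^J\in\mathbb R^{n_1\times n_2}$ and $\nu_1,\dots,\nu_J\ge0$ satisfy*

$$\|Z^j-Z^i\|_F^2\le\sum_{k=i+1}^j\nu_k\qquad\text{for all }i<j.$$

*Let $E^0=0$ and*

$$
F^k=E^{k-1}+Z^k-Z^{k-1},\qquad N^k=\mathrm{Deflate}(F^k,b,\vartheta_k),\qquad E^k=F^k-N^k .
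$$

*If all runs are accurate, then*

$$
\sum_{k=1}^J\|E^k\|_2^2\le4\sum_{k=1}^J\vartheta_k^2+\frac{22L^2}b\sum_{k=1}^J\nu_k .
$$

*Proof.* We first extend the sequences to all integers. For $k\le0$, put $Z^k=Z^0$ and $E^k=N^k=0$. For $k>J$, put $Z^k=Z^J$, $N^k=[E^{k-1}]_b$ and $E^k=E^{k-1}-N^k$. In both ranges let $\nu_k=\vartheta_k=0$. Only finitely many $E^k$ are nonzero. The relations (4) hold at every index, with $m=b$ and $\omega_k=\|F^k\|_F^2-\|E^k\|_F^2$.

Write

$$e_k=\|E^k\|_2,\qquad \nu=\sum_k\nu_k,\qquad W=\sum_k(\omega_k+b\vartheta_k^2).$$

By (4) and the hypothesis, for every integer $h\ge1$,

$$
b\sum_ke_k^2\le2W,\qquad \frac1h\sum_i\|Z^{i+h}-Z^i\|_F^2\le\nu.\tag{12}
$$

*Increments of the error.* We have $Z^{i+h}-Z^i=(E^{i+h}-E^i)+\sum_{j=1}^hN^{i+j}$. Expand the squared norm and discard the square of the last sum. The duality of the spectral and nuclear norms, together with (4), gives

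$$
\|E^{i+h}-E^i\|_F^2\le\|Z^{i+h}-Z^i\|_F^2+2(e_i+e_{i+h})\sum_{j=1}^h\sqrt{b\,\omega_{i+j}} .
$$

Sum over $i$ and apply the Cauchy–Schwarz inequality for each fixed $j$. By (12),

$$
\frac1h\sum_i\|E^{i+h}-E^i\|_F^2\le\nu+4\sqrt{2W}\sqrt W\le\nu+6W.\tag{13}
$$

*The total deflation.* Define

$$
\Phi_h=\frac1h\sum_i\langle E^i,Z^{i+h}-Z^i\rangle .
$$

Summing the identities $\|E^k\|_F^2=\|E^{k-1}+Z^k-Z^{k-1}\|_F^2-\omega_k$ gives

$$\sum_k\omega_k\le2\Phi_1+\nu.\tag{14}$$

We estimate $\Phi_1$ by successive coarsening, as is done for Young's integral [16]. A shift of the summation index shows that

$$
\Phi_h-\Phi_{2h}=\frac1{2h}\sum_i\langle E^{i+h}-E^i,\ Z^{i+2h}-Z^{i+h}\rangle .
$$

By (12) and (13), this is at most $\frac12\sqrt{\nu(\nu+6W)}$. At the scale $H=2^L\ge n$, the bound $\|E^i\|_F^2\le ne_i^2$ gives

$$
\Phi_H\le\frac1H\Big(n\sum_ie_i^2\Big)^{1/2}(H\nu)^{1/2}\le\sqrt{2\nu W}.
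$$

Adding the $L$ differences and using (14), we obtain

$$
W\le b\sum_k\vartheta_k^2+(L+1)\nu+\big(\sqrt6\,L+2\sqrt2\big)\sqrt{\nu W}.
$$

Since $L\ge4$, we have $(\sqrt6L+2\sqrt2)^2\le10L^2$, so the last term is at most $W/2+5L^2\nu$. Hence

$$W\le2b\sum_k\vartheta_k^2+11L^2\nu,$$

and the first inequality in (12) completes the proof. ∎

### 3.3 The algorithm and its cost

Theorem 3.3 suggests thresholding the accumulated corrections $\sum_kN^k$. The rank of this sum grows with $k$, so we introduce restarts. We maintain a model of the dual iterate in the form

$$
\widehat Y=C+\sum_{(w,v)\in\mathcal L}wv^T,\qquad\|C\|_2\le\tau/2,\tag{15}
$$

where $\mathcal L$ is a list of pairs and $C$ is a sparse plus low-rank matrix that changes only at restarts.

Let $\mathcal U_1$ and $\mathcal V_1$ be spanned by the vectors $w$ and $v$ in $\mathcal L$, respectively, and set

$$
\mathcal U_{j+1}=\mathcal U_1+C\mathcal V_j,\qquad \mathcal V_{j+1}=\mathcal V_1+C^T\mathcal U_j.\tag{16}
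$$

Let $\Pi_U,\Pi_V$ be the orthogonal projectors onto $\mathcal U_q,\mathcal V_q$. Lemma A.2 shows that thresholding $\Pi_U\widehat Y\Pi_V$ in place of $\widehat Y$ causes a backward error that decays exponentially in $q$. If the last restart took place at iteration $a$, we use

$$
q=4\big\lceil\log_2\big(192\sqrt{n/\gamma}\,(a+2n)\big)\big\rceil.\tag{17}
$$

> **Algorithm 2: Rank-truncated SVT with Lanczos tracking**
>
> **Input:** $\mathcal P_\Omega(A)$, $\tau$, parameters $r,s,\delta$ satisfying (5), an integer $b\ge1$, tolerances $\vartheta_k\ge0$, failure probability $\zeta$.
>
> Set $Y^0=\widehat Y^0=C=0$, $\mathcal L=\emptyset$ and $a=m=m'=0$. For $k=1,2,\dots$:
>
> 1. Update the spaces (16) and set $X^k=[\mathcal S_\tau(\Pi_U\widehat Y^{k-1}\Pi_V)]_s$.
> 2. Set $Y^k=Y^{k-1}+\delta\,\mathcal P_\Omega(A-X^k)$.
> 3. Compute $N=\mathrm{Deflate}(Y^k-\widehat Y^{k-1},b,\vartheta_k)$ and set $\widehat Y^k=\widehat Y^{k-1}+N$. Append the pairs of $N$ to $\mathcal L$ and add their number to $m$.
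> 4. If $m\ge2m'$, compute $N'=\mathrm{Deflate}(Y^k,m,\tau/\sqrt8)$.
>    - In case of success, *restart*: set $\widehat Y^k=Y^k$ and $C=Y^k-N'$, replace $\mathcal L$ by the pairs of $N'$, and set $a=k$ and $m=m'=0$.
>    - Otherwise, set $m'=m$.

The tolerances only permit an early exit from step 3, and they may all be zero.

**Theorem 3.4.** *Let $A$, $\Omega$ and $\tau>0$ be arbitrary. Assume (5) and*

$$
b\ge2^{16}\,\frac{\delta sL^3}{\gamma^2},\qquad \bar R^2:=R^2+\frac{80\,\delta s}\gamma\sum_{k\ge1}\vartheta_k^2<\infty.\tag{18}
$$

*With probability at least $1-\zeta$, Algorithm 2 has the following properties for all $K\ge1$, where $\Lambda=\log(nbK/(\gamma\zeta))$.*

*(i) Every $X^k$ has rank at most $s$, and*

$$
\sum_{k\ge1}\|X^k-X^*\|_F^2\le\frac{16\bar R^2}{\gamma\delta}.
$$

*In particular, $X^k\to X^*$.*

*(ii) The first $K$ iterations use $O(K(b\Lambda+s))$ sparse products.*

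*(iii) We have $\varrho_*:=\sup_k\varrho(Y^k)\le144\bar R^2/\tau^2$. The first $K$ iterations store $O(|\Omega|+nD)$ numbers, where*

$$D=b+\Lambda\min\{bK,\ 1+\varrho_*\}.$$

*Apart from sparse products, they take $O\big(K(b\Lambda+s)nD+KD^3\big)$ operations, counting a dense SVD of order $D$ as $O(D^3)$.*

*Proof.* We work on the event that all runs are accurate.

*Restarts.* By Lemma 2.1, a restart produces $\|C\|_2^2\le\tau^2/4$. Thus (15) holds throughout. The same lemma shows that an attempt in step 4 can fail only if $m\le\min\{n,\varrho(Y^k)\}$. At the end of every iteration, therefore, either a restart has just occurred or

$$
m<2m'\le2\min\{n,\varrho_*\}.\tag{19}
$$

Step 3 increases $m$ by at least one, so $k-a<2n$ at the end of iteration $k$. We call the stretch between consecutive restarts a *cycle*.

*Backward errors.* Put $E^k=Y^k-\widehat Y^k$, evaluated at the end of iteration $k$. By Lemma A.2 and (17), the iterates have the form (6) with

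$$
\theta_{k+1}\le\|E^k\|_2+\eta_k\|\widehat Y^k\|_F,\qquad \eta_k=\frac{\sqrt\gamma}{32\sqrt n\,(k+1)} .
$$

Fix $K$. For $k<K$, Theorem 3.1 gives $\|Y^k\|_F\le R+\sqrt{B_K}\le2\sqrt{B_K}$. Also $\|\widehat Y^k\|_F\le\|Y^k\|_F+\sqrt n\|E^k\|_2$ and $\eta_k\sqrt n\le1/16$. Hence

$$
\theta_{k+1}^2\le\tfrac52\|E^k\|_2^2+8\eta_k^2B_K .
$$

Insert this into the definition of $B_K$. Using $\delta<2$, $s\le n$ and $\sum_{k\ge0}(k+1)^{-2}\le2$, we get

$$
B_K\le R^2+\frac{20\,\delta s}\gamma\sum_{k=0}^{K-1}\|E^k\|_2^2+\frac14B_K.\tag{20}
$$

*Proof of (i).* In a cycle starting at $a$, we have $E^a=0$. Until the next restart, the errors follow the recursion of Theorem 3.3 with $Z^j=Y^{a+j}$. Since $k-a<2n$, Theorem 3.2 supplies its hypothesis with $\nu_j=4L\mu_{a+j}$. Different cycles involve disjoint sets of indices, so

$$
\sum_{k=0}^{K-1}\|E^k\|_2^2\le4\sum_k\vartheta_k^2+\frac{88L^3}b\cdot\frac{17B_K}\gamma .
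$$

Since $20\cdot88\cdot17<2^{15}$, (18) and (20) imply

$$B_K\le\bar R^2+\tfrac12B_K+\tfrac14B_K.$$

The number $B_K$ is finite, so $B_K\le4\bar R^2$. As $K$ is arbitrary, Theorem 3.1 proves (i). It also gives $\|Y^k\|_F\le3\bar R$, and hence the bound on $\varrho_*$.

*Proof of (ii).* Step 3 performs at most $bK$ runs. Within a cycle, the budgets of successive attempts in step 4 at least double. The last of them is at most the number of runs made in step 3 during that cycle. Step 4 therefore performs at most $2bK$ runs. Every run has $O(\Lambda)$ steps and acts on a sparse plus low-rank matrix.

At most $2bK$ pairs ever enter $\mathcal L$. Each pair $(w,v)$ contributes $q=O(\Lambda)$ generators $w,Cv,CC^Tw,\dots$ to $\mathcal U_q$, and $q$ generators $v,C^Tw,C^TCv,\dots$ to $\mathcal V_q$. Both $C$ and $q$ are fixed within a cycle. Thus each generator, and the product of $C$ with each new basis vector of $\mathcal V_q$, is computed once. Finally, step 2 takes $O(s)$ sparse products. This proves (ii).

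*Proof of (iii).* A restart leaves at most $\varrho_*+1$ pairs, by Lemma 2.1. By (19), the list has at most $3\varrho_*+1$ pairs at the end of an iteration. It also has at most $bK$ pairs, because a restart leaves no more pairs than step 3 produced in the preceding cycle. Steps 3 and 4 temporarily need $O(D)$ further vectors.

The spaces (16) consequently have dimension $O(D)$. Applying a low-rank term costs $O(nD)$ operations. The same holds for orthogonalizing a generator, extending the projected matrix by one row or column, and forming one singular vector of $X^k$. Step 1 also requires one dense SVD of order $O(D)$. ∎

**Corollary 3.5.** *Suppose that $\operatorname{rank}(X^*)\le r$, with $1\le r\le n$. Take $s=r$, $\delta=1/2$, $b=2^{17}rL^3$ and $\vartheta_k=0$. With probability at least $1-\zeta$, Algorithm 2 satisfies*

$$\sum_{k\ge1}\|X^k-X^*\|_F^2\le64R^2,$$

*and for every $K$ its first $K$ iterations use $O\big(Kr\log^3n\,\log(nK/\zeta)\big)$ sparse products.*

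None of these parameters requires knowledge of $R$. In particular, an iterate drawn uniformly from the first $K$ has rank at most $r$ and mean squared error at most $64R^2/K$.

Theorem 3.4 has two further consequences. Tolerances with $\vartheta_k^2$ proportional to $k^{-1-\epsilon}$, $\epsilon>0$, give a rigorous early exit that only inspects the norm of the last vector $w_j$. Moreover, $b=1$ is admissible when $\delta\le2^{-18}/(sL^3)$. With such a step size, an average of at most three short Lanczos runs per iteration, together with the updates of (16), gives exact convergence with probability at least $1-\zeta$.

## 4 Two examples

The first example shows why the rank is truncated in (6).

**Example 4.1.** Let $A$ be the $n\times n$ matrix of ones, and let $\Omega$ consist of the off-diagonal positions. Take $\tau=n/(n-2)$ and $\delta\in(\tau,2)$. For $|t|<1$,

$$
\mathcal S_\tau\big((\tau+t)(A-I)\big)=\Big(1+\frac{n-1}n\,t\Big)A-t_+\Big(I-\frac An\Big).
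$$

Setting $t=0$ shows that $\tau(A-I)$ is a multiplier and that $X^*=A$, which has rank one.

Exact SVT produces $Y^k=(\tau+t_k)(A-I)$ for $k\ge1$, where $t_1=\delta-\tau\in(0,1)$ and

$$
t_{k+1}=\begin{cases}(1-\delta)\,t_k,&t_k>0,\\[2pt] \big(1-\delta\frac{n-1}n\big)t_k,&t_k<0.\end{cases}
$$

Both factors lie in $(-1,0)$. Hence $X^k$ has rank $n$ for every even $k$. All singular values of $Y^k$ also stay away from zero. Any criterion that forces the Frobenius error in approximating $Y^k$ to vanish, such as the first criterion of [4], eventually requires an approximation of rank $n$. In contrast, Corollary 3.5 applies to this problem with $r=1$.

The second example shows that the factor $r$ in the cost is needed.

**Proposition 4.2.** *Let $A$ be a fully observed $r\times r$ standard Gaussian matrix, and let $\tau=1$. Suppose that $X$ is computed from at most $r/4$ adaptively chosen products with $A$ or $A^T$. Then $\|X-X^*\|_F^2\ge R^2/16$ with probability tending to one as $r\to\infty$, uniformly over all algorithms.*

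*Proof.* Here $X^*=A$, and $R\le\|A\|_F+\sqrt r\le2r$ with probability tending to one. Condition on the algorithm's random choices, its queries and their answers. By rotational invariance, applied after each query, the compression of $A$ to the orthogonal complements of the left and right query vectors is still standard Gaussian. It has at least $3r^2/4$ entries. Its squared distance from any fixed matrix stochastically dominates a chi-squared variable with that many degrees of freedom. This variable exceeds $r^2/4$ with probability tending to one. ∎

Fix $c>0$, and consider a method that accesses the data through products and guarantees $\sum_kd_k^2\le cR^2$ with a fixed positive probability. For large $r$, Proposition 4.2 forces it to use more than $r/4$ products in its first $\lfloor16c\rfloor+1$ iterations. In this sense, the cost per iteration in Corollary 3.5 is optimal up to logarithmic factors among bounds valid for all $K$.

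## 5 Conclusions

Given a bound $r$ on the rank of the solution, the estimate (2) can be retained up to a constant, with high probability, at an average cost of $r\,\mathrm{polylog}(n,K)$ sparse products per iteration. This holds for every instance of (1). The proof closes a loop: the SVD errors bound the movement of the dual iterates, and that movement bounds the SVD errors with a gain proportional to the Lanczos budget.

The result has three limitations. The rate concerns the sum of the squared errors; the last iterate converges, but we give no rate for it. The dense work is small only when $\varrho_*$ or $bK$ is small compared with $n$. Finally, the constant in (18) is large and has not been optimized, so the result is asymptotic and we make no claim about running times at practical sizes. Whether the same guarantee is possible with only $r\,\mathrm{polylog}(n,K)$ stored vectors remains open.

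## Appendix

The estimate of $\langle G,X'\rangle$ in the following proof is the relative concavity bound for hard thresholding of Liu and Barber [11]. We include a derivation for completeness.

**Lemma A.1.** *Let $g(X)=\langle Y,X\rangle-f_\tau(X)$ and $X=[\mathcal S_\tau(Y)]_s$. If $X'$ has rank $r'\le s$, then*

$$
g(X)-g(X')\ge\tfrac12\big(1-\sqrt{r'/s}\big)\|X-X'\|_F^2 .
$$

*Proof.* Write $\mathcal S_\tau(Y)=X+G$. The SVD of $Y$ gives $g(X)=\frac12\|X\|_F^2$. Since $\|Y-\mathcal S_\tau(Y)\|_2\le\tau$, we also have $g(X')\le\langle X+G,X'\rangle-\frac12\|X'\|_F^2$. Therefore

$$
g(X)-g(X')\ge\tfrac12\|X-X'\|_F^2-\langle G,X'\rangle .
$$

We may assume that $G\ne0$ and $r'\ge1$. Put $\sigma=\sigma_s(X)\ge\|G\|_2$ and $c=\sqrt{s/r'}$. The matrices $X$ and $G$ have orthogonal row spaces and orthogonal column spaces. Suppose that $j$ of the $r'$ largest singular values of $X+cG$ come from $cG$. The sum of the squares of these $r'$ values is at most

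$$\|X\|_F^2-(s-r'+j)\sigma^2+jc^2\sigma^2\le\|X\|_F^2,$$

because $j\le r'$. The Eckart–Young theorem gives $\|X+cG-X'\|_F^2\ge c^2\|G\|_F^2$. Expanding yields $2c\langle G,X'\rangle\le\|X-X'\|_F^2$, which proves the claim. ∎

Krylov projection for functions of a matrix under a low-rank update was studied in [3]. We need a backward error bound for $\mathcal S_\tau$.

**Lemma A.2.** *Let $\widehat Y$ have the form (15), and let $\Pi_U,\Pi_V$ project onto the spaces $\mathcal U_q,\mathcal V_q$ in (16). There is a matrix $\widetilde Y$ such that*

$$
\mathcal S_\tau(\widetilde Y)=\mathcal S_\tau(\Pi_U\widehat Y\Pi_V),\qquad \|\widetilde Y-\widehat Y\|_2\le6\cdot2^{-q/4}\|\widehat Y\|_F .
$$

*Proof.* If $\|\widehat Y\|_2\le\tau$, take $\widetilde Y=\widehat Y$. Otherwise $\tau\le\|\widehat Y\|_F$. Put

$$\widehat S=\mathcal S_\tau(\widehat Y),\qquad S=\mathcal S_\tau(\Pi_U\widehat Y\Pi_V),\qquad \Delta=S-\widehat S,\qquad \xi=\|\Delta\|_F.$$

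Let $(\sigma,x,y)$ be a singular triplet of $\widehat Y$ with $\sigma>\tau$. Then $\sigma x-Cy\in\mathcal U_1$ and $\sigma y-C^Tx\in\mathcal V_1$. With $\mathcal U_0=\mathcal V_0=\{0\}$, it follows that

$$
\operatorname{dist}(x,\mathcal U_{j+1})\le\tfrac12\operatorname{dist}(y,\mathcal V_j),\qquad \operatorname{dist}(y,\mathcal V_{j+1})\le\tfrac12\operatorname{dist}(x,\mathcal U_j).
$$

Both distances are thus at most $2^{-q}$ at level $q$. Consequently,

$$
\|\widehat S-\Pi_U\widehat S\Pi_V\|_F\le\|(I-\Pi_U)\widehat S\|_F+\|\widehat S(I-\Pi_V)\|_F\le2^{1-q}\|\widehat Y\|_F .
$$

Let $g(X)=\langle\widehat Y,X\rangle-f_\tau(X)$. The matrix $S$ maximizes $g$ subject to $X=\Pi_UX\Pi_V$, and $f_\tau(\Pi_U\widehat S\Pi_V)\le f_\tau(\widehat S)$. Strong concavity gives

$$
\tfrac12\xi^2\le g(\widehat S)-g(S)\le g(\widehat S)-g(\Pi_U\widehat S\Pi_V)\le2^{1-q}\|\widehat Y\|_F^2.\tag{21}
$$

We now convert this forward error into a backward error. Let $U,V$ contain the singular vectors of $S$ associated with its nonzero singular values. The matrix $Z=\widehat Y-\widehat S$ satisfies $\|Z\|_2\le\tau$. Since $\Pi_UU=U$ and $\Pi_VV=V$, we have $U^TZV=\tau I+U^T\Delta V$. For any unit vector $z$,

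$$
\|(I-UU^T)ZVz\|^2\le\tau^2-\|\tau z+U^T\Delta Vz\|^2\le2\tau\xi .
$$

In the same way, $\|U^TZ(I-VV^T)\|_2^2\le2\tau\xi$. Define

$$
\widetilde Y=S+\tau UV^T+(I-UU^T)Z(I-VV^T).
$$

The last term has spectral norm at most $\tau$, so $\mathcal S_\tau(\widetilde Y)=S$. The difference $\widetilde Y-\widehat Y$ consists of $\Delta$, a diagonal block of norm at most $\xi$, and the two off-diagonal blocks just estimated. Hence

$$\|\widetilde Y-\widehat Y\|_2\le2\xi+\sqrt{2\tau\xi}.$$

By (21) and $\tau\le\|\widehat Y\|_F$, this is at most $6\cdot2^{-q/4}\|\widehat Y\|_F$. ∎
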